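\documentclass[12pt]{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\qc}{\hat q}
\newcommand{\PP}{\mathcal{P}(\Delta,R)}
\newcommand{\Gu}{\overline{\Gamma}}
\newcommand{\Gl}{\underline{\Gamma}}

\title{On the largest learning rate of a geometrical algorithm\\
for e-mixture estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geometrical projection algorithm estimates the weights of an e-mixture
from values of divergences alone. We determine how large a learning rate can
be chosen from the divergences. Let $\Delta$ bound the divergences from the
target to the components, let $R\ge8\Delta$ bound those between the
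components, and put $B=\Delta+\log(R/\Delta)$. The largest safe rate is
$2/(\Delta(B+O(1)))$, regardless of the number of components and of the
sample space. A two-point example defeats every update function above this
rate, and a sigmoidal function of small amplitude converges globally below it.
A second example shows that the update function cannot grow much faster than
linearly. In particular, the global threshold of the exponentiated gradient
method is of order $Be^{-B}/\Delta$, which is exponentially smaller.
\end{abstract}

\section{Introduction}

In information geometry, fitting a model means projecting a target
distribution $q$ onto a submanifold \cite{amari}. We consider the submanifold
of e-mixtures, the normalized geometric means of given distributions
$p_1,\ldots,p_K$. Takano et al.\ \cite{takano} compute this projection by
multiplying the $k$-th weight by $f(\gamma_k)$, where $\gamma_k$ is the defect
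of a Pythagorean relation and $f$ is an increasing function. Only divergences
have to be evaluated, so the method applies to nonparametric models.

Akaho, Hino and Murata \cite{ahm} bounded the learning rate $f'(0)$ for which
the algorithm is locally stable. For the e-mixture of two discrete
distributions their bound is $32/L^2$, where $L$ is the range of
$\log(p_1/p_2)$. Their bound for general $K$ carries a factor $1/K$. They asked
whether the e-mixture admits a constant bound, and whether the bound for $K>2$
can be improved. Note also that $L$ cannot be read off from divergences, and
that it is infinite already for two Gaussian distributions.

Other analyses of this model also depend on its representation. The step size
of Mattern \cite{mattern} depends on $K$ and on the smallest probability.
Neyman and Roughgarden \cite{nr} allow unbounded likelihood ratios in an online
problem with calibrated components, and their step size depends on $K$, the
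number of outcomes and the time horizon. Relative smoothness \cite{bbt,lfn}
gives a constant step size, but we will see that it can be exponentially small
in the divergences.

Our first contribution is an example which shows that no constant bound
exists, even if $q$ is arbitrarily close to every component. We prove that the
example is essentially the worst one over all $K$ and all sample spaces, for
global convergence as well as for local stability. Our second contribution is
a family of periodic orbits, which shows that global convergence depends on the
growth of $f$ and not only on $f'(0)$. With $\Delta$, $R$ and $B$ as in the
abstract, the results are as follows, where $o(1)$ refers to
$R/\Delta\to\infty$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcc}
\hline
function $f$ & convergence & always holds if $f'(0)\le$ & can fail if $f'(0)\ge$\\
\hline
arbitrary & local & $2/(\Delta(B+4))$ & $2/(\Delta(B-2))$\\
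sigmoid of small amplitude & global & $2/(\Delta(B+9))$ & $2/(\Delta(B-2))$\\
sigmoid of \cite{ahm} & global & $1/(\Delta(B+9))$ & $2/(\Delta(B-2))$\\
exponential & global & $(1-o(1))Be^{-B}/\Delta$ & $(1+o(1))Be^{-B}/\Delta$\\
\hline
\end{tabular}
\end{center}

\section{Geometrical algorithm}

\subsection{Projection onto the e-mixtures}

Let $q,p_1,\ldots,p_K$ be probability densities on an arbitrary measure space,
and let $D(p,r)=\int p\log(p/r)$. For $w$ in the probability simplex, the
e-mixture is
\[
 \qc=\qc_w=e^{C(w)}\prod_k p_k^{w_k},\qquad
 C(w)=-\log\int\prod_k p_k^{w_k}.
\]
A projection is a minimizer of $F(w)=D(q,\qc_w)$ over the simplex. The
Pythagorean defects are
\[
 \gamma_k=D(q,\qc)+D(\qc,p_k)-D(q,p_k),
\]
and Algorithm A($K$) of \cite{ahm} repeats the update
\begin{equation}\label{eq:update}
 w_k'=\frac{w_kf(\gamma_k)}{\bar f},\qquad \bar f=\sum_l w_lf(\gamma_l).
\end{equation}
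Throughout, $f$ is positive, continuous, strictly increasing and
differentiable at $0$, with $f(0)=1$. We say that the algorithm
\emph{converges globally} if $F(w^{(t)})\to\min F$ for every initial weight
with positive entries.

\begin{assumption}
For given constants $\Delta>0$ and $R\ge8\Delta$, we have
\[
 D(q,p_k)\le\Delta,\qquad D(p_l,p_k)\le R\qquad\text{for all }k,l.
\]
\end{assumption}

We denote by $\PP$ the class of all such problems, with any $K$ and any sample
space. The condition $R\ge8\Delta$ can always be met by enlarging $R$, and it
gives
\[
 B=\Delta+\log(R/\Delta)>2.
\]
The $p_k$ have a common support, which contains that of $q$, and we work on
this set.

\subsection{Behavior of $\gamma_k$}

Fix $w$, and let $\E$ denote the expectation under $\qc$. We write
$y^\pm=\max(\pm y,0)$ and
\[
 \ell(y)=e^y-1-y,\qquad Y_k=\log\frac{p_k}{\qc},\qquad
 d_k=D(\qc,p_k)=-\E Y_k=\E\,\ell(Y_k).
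\]
The sum $\sum_kw_kY_k$ is the constant $-C$, so $C=\sum_kw_kd_k$. We also use
the m-mixture $\bar p=\sum_lw_lp_l$. It satisfies $e^{-C}\qc\le\bar p$ and, by
convexity, $D(\bar p,p_k)\le R$.

\begin{lemma}\label{lem:basic}
The functions $F$ and $\gamma_k$ are continuous on the closed simplex, and
\begin{equation}\label{eq:three}
 F(v)-F(w)=-\sum_kv_k\gamma_k(w)+D(\qc_w,\qc_v).
\end{equation}
Moreover, $0\le C\le\Delta$, $d_k\le\Delta+\gamma_k$, $\sum_kw_k\gamma_k=0$,
$\sum_kw_k|\gamma_k|\le2\Delta$, and
\[
 -\Delta\le\gamma_k\le
 \Gu:=e^{\Delta}\bigl(R+2\Delta+\Delta\log(1+R/\Delta)\bigr).
\]
\end{lemma}

\begin{proof}
Each $\log(p_l/p_k)$ is integrable against $\sum_jp_j$, which dominates
$\prod_jp_j^{w_j}$. Hence $C$ and $d_k=C+\sum_lw_l\E\log(p_l/p_k)$ are
continuous. The definition of $\qc$ gives
\[
 F=\sum_kw_kD(q,p_k)-C .
\]
This proves the continuity and $\sum_kw_k\gamma_k=0$. Together with
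$D(\qc_w,\qc_v)=\sum_kv_kd_k(w)-C(v)$, it also proves (\ref{eq:three}). We have
$C\ge0$ because $e^{-C}\qc\le\bar p$. From $F\ge0$ we obtain $C\le\Delta$ and
$0\le d_k\le\Delta+\gamma_k$, and then
$\sum_kw_k|\gamma_k|=2\sum_kw_k\gamma_k^-\le2\Delta$.

For the upper bound, put $\tilde q=e^{-C}\qc$ and $y=\log(p_k/\bar p)$.
Maximizing $y-(\Delta/R)\ell(y)$ shows that
$y\le(\Delta/R)\ell(y)+\log(1+R/\Delta)$. Since
$\int\bar p\,\ell(y)=D(\bar p,p_k)\le R$ and
$\int(\bar p-\tilde q)=1-e^{-C}\le\Delta$, we have
\[
 e^{-C}(d_k-C)=\int\tilde q\log\frac{\tilde q}{p_k}
 \le D(\bar p,p_k)+\int(\bar p-\tilde q)y
 \le R+\Delta+\Delta\log(1+R/\Delta).
\]
Finally, $\gamma_k\le F+d_k\le\Delta+d_k-C$.
\end{proof}

By (\ref{eq:three}), $w$ is a projection if all $\gamma_k(w)\le0$. Conversely,
let $w$ be a projection with positive weights. The derivative of $F$ toward
the $k$-th vertex is $-\gamma_k$, so all $\gamma_k$ vanish. Perturb $w_k$ to
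$w_k(1+u_k)$, where $\sum_kw_ku_k=0$. Differentiating
$d_k-d_l=\E\log(p_l/p_k)$ and using $\sum_kw_k\gamma_k=0$, we obtain
\[
 \gamma_k=-(Hu)_k+o(\|u\|),\qquad
 (Hu)_k=\mathrm{Cov}\Bigl(Y_k,\sum_lw_lu_lY_l\Bigr).
\]
Thus the linearization of (\ref{eq:update}) is $I-f'(0)H$. The operator $H$ is
self-adjoint and positive semidefinite for the inner product with weights
$w_k$, and its largest eigenvalue is
\begin{equation}\label{eq:Lambda}
 \Lambda=\max_{u\ne0}
 \frac{\mathrm{Var}(\sum_kw_ku_kY_k)}{\sum_kw_ku_k^2}.
\end{equation}
If the weights are identifiable, i.e., $w\mapsto\qc_w$ is injective, then $H$
is positive definite on these perturbations. In that case the projection is
locally stable when $0<f'(0)\Lambda<2$. For $K=2$ we have
$\Lambda=w_1w_2\mathrm{Var}\log(p_1/p_2)$, and this is the condition of
\cite[Sec.~3.2]{ahm}.

\section{Instability in the case of $K=2$}

In the following example, one outcome is rare under $q$, much more likely
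under $p_2$, and almost excluded by $p_1$.

\begin{theorem}\label{th:two}
The class $\PP$ contains a problem with $K=2$ on a two-point space whose
projection has positive weights and
\[
 \Lambda\ge\Delta(B-\log6).
\]
For every $f$ with $f'(0)\ge2/(\Delta(B-2))$, this projection is unstable and
the algorithm has an orbit of period two.
\end{theorem}

\begin{proof}
For $0<s\le1/2$, let $c=\Delta/(1-s)$ and $\rho=1-e^{-c}$. The ratio $\rho/s$
is less than $2$ at $s=1/2$ and tends to infinity as $s\to0$. We can therefore
fix $s$ with $\rho/s=R/(3\Delta)$. On $\{0,1\}$, define
\[
 q(1)=s,\qquad p_2(1)=\rho,\qquad
 \mathrm{logit}\,p_1(1)=\mathrm{logit}\,s-\alpha,\qquad \alpha=\Delta/s,
\]
and put
$b=\mathrm{logit}\,\rho-\mathrm{logit}\,s=c+\log(\rho/s)+\log(1-s)>0$.
Then $q$ is itself the e-mixture with $w_1^*=b/(\alpha+b)$, and
\begin{align*}
 D(q,p_1)&=s\alpha+\log(1-s+se^{-\alpha})\le\Delta,\\
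 D(q,p_2)&=s\log(s/\rho)+(1-s)\log(1-s)+(1-s)c\le\Delta .
\end{align*}
From $\rho\le\min(1,c)$ we get $\rho b\le c(1+\log(\rho/s))\le c\rho/s$. Since
$c\le2\Delta$,
\[
 D(p_1,p_2)+D(p_2,p_1)=(\rho-p_1(1))(\alpha+b)
 \le\rho(\alpha+b)\le(\Delta+c)\rho/s\le R .
\]
Hence the problem belongs to $\PP$. Using $\rho\le1$ again, we find
\[
 \Lambda=\alpha b\,s(1-s)=\Delta(1-s)b
 \ge\Delta\Bigl(\Delta+\log\frac\rho s+s\log s+(1-s)\log(1-s)\Bigr)
 \ge\Delta(B-\log6).
\]

Let $T$ be the update of $w_1$. As $\log6<2$, we have $T'(w_1^*)<-1$. So
$w_1^*$ is repelling, and $T(T(w_1))<w_1$ just below $w_1^*$. At $w_1=0$ we have
$\gamma_2=0$, and (\ref{eq:three}) with $v=w^*$ gives $\gamma_1>0$. So
$T(T(w_1))>w_1$ for small $w_1>0$. Therefore $T\circ T$ has a fixed point in
$(0,w_1^*)$. It is not fixed by $T$, because an interior fixed point of $T$
has $\gamma_1=\gamma_2=0$ and equals $w_1^*$.
\end{proof}

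Letting $R\to\infty$, we answer the question of a constant bound in
\cite[Sec.~4.2]{ahm}.

\begin{corollary}
For every $\Delta>0$ and every $f$ with $f'(0)>0$, there is a discrete problem
with $K=2$ and $\max_kD(q,p_k)\le\Delta$ whose projection is unstable.
\end{corollary}

\section{Convergence for general $K$}

We now show that more components or a larger sample space make the problem
essentially no worse than the two-point example.

\subsection{Local stability}

By (\ref{eq:Lambda}), we need second moments of the $Y_k$, while divergences
are first moments. Known comparisons of this kind assume moment conditions on
the likelihood ratio \cite{ws,kaji}. Here we use the constancy of
$\sum_kw_kY_k$ instead. At a point where some $w_kY_k$ is very negative,
another $Y_l$ must be large. Then $\bar p$ is much larger than $\qc$, and the
point is expensive for $D(\bar p,p_k)$. Let
\[
 B_*=\frac{(B+1)(B+2)}{B}<B+4,\qquad
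 \Delta_k=\Delta+\gamma_k^+\ge\max(\Delta,d_k).
\]

\begin{lemma}\label{lem:key}
For every $w$ there are positive functions $\zeta_1,\ldots,\zeta_K$ on the
sample space such that
\begin{gather}
 \sum_kw_k\frac{2+Y_k^-}{\zeta_k}\le B_*\quad\text{at every point},
 \label{eq:budget}\\
 \E[\ell(Y_k)\zeta_k]\le\Delta_k,\qquad
 \E\Bigl[\ell(Y_k)\frac{\ell(\zeta_k)}{\zeta_k}\Bigr]\le\frac34\Delta_k .
 \label{eq:moments}
\end{gather}
\end{lemma}

\begin{proof}
Let $m=\bar p/\qc=\sum_kw_ke^{Y_k}$, and define
\[
 U=\log\Bigl(1+\frac\Delta R(m-1)^+\Bigr),\qquad
 U_k=U\,\mathbf 1[Y_k<0],\qquad \zeta_k=\frac{B+U_k}{B+1}.
\]
Jensen's inequality gives
$\sum_kw_kY_k^+\le\log(1+m)\le\log(R/\Delta)+U$, and hence
\[
 \sum_kw_kY_k^-=C+\sum_kw_kY_k^+\le B+U .
\]
Thus $\sum_kw_kY_k^-/\zeta_k\le B+1$. Adding
$\sum_k2w_k/\zeta_k\le2(B+1)/B$ proves (\ref{eq:budget}).

Where $U_k>0$, we have $Y_k-\log m<Y_k<0$, so
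$\ell(Y_k)\le\ell(Y_k-\log m)$. Consequently
\begin{equation}\label{eq:tail}
 \E[\ell(Y_k)(e^{U_k}-1)]\le\frac\Delta R\,\E[m\,\ell(Y_k-\log m)]
 =\frac\Delta R\,D(\bar p,p_k)\le\Delta .
\end{equation}
The function $\ell(z)/z=\sum_{j\ge1}z^j/(j+1)!$ is convex for $z\ge0$, is at
most $(e^z-1)/2$, and equals $e-2<3/4$ at $z=1$. Since $\zeta_k$ is a convex
combination of $1$ and $U_k$, both $\zeta_k$ and
$\frac43\ell(\zeta_k)/\zeta_k$ are at most $(B+e^{U_k}-1)/(B+1)$. We multiply
by $\ell(Y_k)$ and use (\ref{eq:tail}) and $\E\,\ell(Y_k)=d_k$ to obtain
(\ref{eq:moments}).
\end{proof}

We will repeatedly use the inequalities
\begin{equation}\label{eq:ell}
 y^2\le(2+y^-)\ell(y)\quad(y\in\mathbb R),\qquad
 \ell(-z)\le\frac{z^2}{1+z}\quad(z\ge0).
\end{equation}
They follow from $\ell(z)\ge z^2/2$ and
$\frac{2-z}{2+z}\le e^{-z}\le\frac1{1+z}$ for $z\ge0$.

\begin{theorem}\label{th:local}
For every problem in $\PP$, a projection with positive weights has
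$\Lambda<\Delta(B+4)$. If the weights are identifiable, it is locally stable
whenever
\[
 0<f'(0)\le\frac{2}{\Delta(B+4)}.
\]
\end{theorem}

\begin{proof}
The Cauchy--Schwarz inequality with (\ref{eq:ell}) and (\ref{eq:budget}) gives
\[
 \Bigl(\sum_kw_ku_kY_k\Bigr)^2\le B_*\sum_kw_ku_k^2\,\ell(Y_k)\zeta_k .
\]
At the projection $\Delta_k=\Delta$, so (\ref{eq:moments}) and
(\ref{eq:Lambda}) yield $\Lambda\le B_*\Delta$.
\end{proof}

Thus the supremum of $\Lambda/\Delta$ over $\PP$ lies between $B-2$ and $B+4$,
and no factor $K$ appears. To compare with the bound $32/L^2$ for $K=2$, note
that the divergences between the components are at most $L$, and that the
example of Theorem~\ref{th:two} has $L=\alpha+b\le R/(1-e^{-\Delta})$. For
fixed $\Delta$ and $L\to\infty$, the best possible bound is therefore
$(2+o(1))/(\Delta\log L)$.

\subsection{Global convergence}

Away from the projection, $\gamma_k$ can be of order $\Delta e^B$.
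Nevertheless, essentially the same learning rate is sufficient, provided that
$f$ does not react too strongly to large defects. The next theorem requires
neither positive nor identifiable optimal weights.

\begin{theorem}\label{th:global}
Suppose that $|f(\gamma)-1|\le\lambda|\gamma|$ for $-\Delta\le\gamma\le\Gu$.
The algorithm converges globally for every problem in $\PP$ under either of the
following conditions:
\begin{enumerate}
\item[(a)] $\lambda\le1/(\Delta(B+9))$;
\item[(b)] $\lambda\le2/(\Delta(B+9))$ and $|f-1|\le(B+9)^{-2}$.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:global}, by using Lemma~\ref{lem:key} to
split the change of $F$ into one nonpositive term for each component.

For instance, let $f(\gamma)=1+\tau\tanh(\lambda\gamma/\tau)$, so that
$f'(0)=\lambda$. The choice $\tau=1$ is the sigmoid of \cite{ahm} with
$\beta=2\lambda$, and (a) applies to it. For $\tau=(B+9)^{-2}$ we can use (b).
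Together with Theorem~\ref{th:two}, this determines the optimal learning rate.

\begin{corollary}
The supremum of $f'(0)$, over all $f$ for which the algorithm converges
globally throughout $\PP$, lies between $2/(\Delta(B+9))$ and
$2/(\Delta(B-2))$.
\end{corollary}

\section{Periodic orbits for superlinear functions}

Theorem~\ref{th:global} bounds $f$ by a linear function on an exponentially
long interval. Our second example shows that, up to a power of $B$, such a
bound is necessary. Let
\[
 \Gl=(R-4\Delta)e^{\Delta-3/B}.
\]
Both $\Gl$ and $\Gu$ are within absolute constant factors of
$Re^\Delta=\Delta e^B$. These factors tend to $1$ as $R/\Delta\to\infty$,
uniformly in $\Delta$.

\begin{theorem}\label{th:cycle}
Let $B\ge32$ and $f(-\Delta)\ge1/2$. Suppose that
\[
 f(\Gamma)\ge B^9\,\Gamma/\Delta\qquad\text{for some }\Gamma\in[\Delta,\Gl].
\]
Then $\PP$ contains a discrete problem with $K\le2B$ in which $q$ is the
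e-mixture with uniform weights, and the algorithm has a periodic orbit with
positive weights on which $F>0$.
\end{theorem}

The construction is in Appendix~\ref{app:cycle}. The components are arranged
in a circle, and each one suppresses its own rare outcome. When the weight of a
component becomes too small, its outcome reappears and its defect becomes
large. The update then overshoots so far that the next component loses control
of its outcome.

\begin{corollary}\label{cor:exp}
Let $B\ge32$ and $f(\gamma)=e^{\lambda\gamma}$. The algorithm converges
globally throughout $\PP$ if $0<\lambda\le(B-3\log B)/\Gu$. It has a periodic
orbit of period at least two for some problem in $\PP$ if
$\lambda\ge(B+9\log B)/\Gl$.
\end{corollary}

\begin{proof}
In the first case, $\Gu\ge\Delta e^B$ gives
$f'\le\lambda e^{\lambda\Gu}\le1/(\Delta B^2)$ on $[-\Delta,\Gu]$, and
Theorem~\ref{th:global}(a) applies. In the second case,
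$f(\Gl)\ge B^9e^B\ge B^9\Gl/\Delta$. We use Theorem~\ref{th:cycle} if
$\lambda\Delta\le\log2$, and Theorem~\ref{th:two} otherwise.
\end{proof}

For example, take $\Delta=30$ and $R=240$. The sigmoid of \cite{ahm} converges
globally for all $f'(0)\le8\times10^{-4}$. The exponential function can fail
at every $f'(0)\ge6\times10^{-14}$, although at equal rates the two algorithms
have the same linearization at the projection.

\section{Discussion}

\subsection{Relation to gradient methods}

For $f(\gamma)=e^{\lambda\gamma}$, the update (\ref{eq:update}) is the
exponentiated gradient method \cite{kw}. The theory of relative smoothness
\cite{bbt,lfn} guarantees its convergence when
$\lambda^{-1}\sum_kw_k\log w_k-F(w)$ is convex. By Corollary~\ref{cor:exp}, this
condition can hold throughout $\PP$ only for $\lambda=O(Be^{-B}/\Delta)$.
Theorem~\ref{th:global} therefore cannot be derived from a bound on the
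relative smoothness constant.

The benefit of truncating large gradients is known for positive linear
programs \cite{azo} and for gradient clipping \cite{zhang}, and periodic orbits
of multiplicative updates with a constant step are known in congestion games
\cite{ppp}. One-sided gradient bounds similar to those of Lemma~\ref{lem:basic}
are used in \cite{nr}. The present results identify, for the e-mixture, how
much growth of $f$ is allowed and how much is lost beyond it.

\subsection{Scope of the bounds}

Our bounds are worst-case statements over $\PP$, and a particular problem may
tolerate a larger rate. They concern a fixed $f$ and exact divergences. The
examples do not apply to a line search such as that of \cite{lc}. For the
sigmoid with $\tau=1$, a factor of about two remains between our sufficient and
necessary conditions for global convergence when $B$ is large. We also give no
bound on the number of iterations.

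\section{Concluding remarks}

The learning rate for e-mixture estimation can be chosen from divergences
alone, without reference to likelihood ratios or to the number of components.
Its optimal value is $2/(\Delta(\Delta+\log(R/\Delta)+O(1)))$, and two
components on two points already force this limit. To keep a rate of this order
far from the projection, the update function must grow nearly linearly at most.
This gives a reason to prefer a sigmoidal function to the exponential one that
local analysis cannot detect.

\begin{thebibliography}{99}\small
\bibitem{ahm} S.~Akaho, H.~Hino and N.~Murata. On a convergence property of a
geometrical algorithm for statistical manifolds. arXiv:1909.12644, 2019.
\bibitem{azo} Z.~Allen-Zhu and L.~Orecchia. Using optimization to break the
epsilon barrier: a faster and simpler width-independent algorithm for solving
positive linear programs in parallel. In \emph{SODA}, 2015.
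\bibitem{amari} S.~Amari. \emph{Information Geometry and Its Applications}.
Springer, 2016.
\bibitem{bbt} H.~H.~Bauschke, J.~Bolte and M.~Teboulle. A descent lemma beyond
Lipschitz gradient continuity: first-order methods revisited and applications.
\emph{Math. Oper. Res.}, 42, 2017.
\bibitem{dr} J.~N.~Darroch and D.~Ratcliff. Generalized iterative scaling for
log-linear models. \emph{Ann. Math. Statist.}, 43, 1972.
\bibitem{ddl} S.~Della Pietra, V.~Della Pietra and J.~Lafferty. Inducing
features of random fields. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 19,
1997.
\bibitem{kaji} T.~Kaji. The Hellinger bounds on the Kullback--Leibler
divergence and the Bernstein norm. arXiv:2601.17860, 2026.
\bibitem{kw} J.~Kivinen and M.~K.~Warmuth. Exponentiated gradient versus
gradient descent for linear predictors. \emph{Inform. Comput.}, 132, 1997.
\bibitem{lc} Y.-H.~Li and V.~Cevher. Convergence of the exponentiated gradient
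method with Armijo line search. \emph{J. Optim. Theory Appl.}, 181, 2019.
\bibitem{lfn} H.~Lu, R.~M.~Freund and Y.~Nesterov. Relatively smooth convex
optimization by first-order methods, and applications. \emph{SIAM J. Optim.},
28, 2018.
\bibitem{mattern} C.~Mattern. Linear and geometric mixtures -- analysis.
arXiv:1302.2820, 2013.
\bibitem{nr} E.~Neyman and T.~Roughgarden. No-regret learning with unbounded
losses: the case of logarithmic pooling. arXiv:2202.11219, 2022.
\bibitem{ppp} G.~Palaiopanos, I.~Panageas and G.~Piliouras. Multiplicative
weights update with constant step-size in congestion games: convergence, limit
cycles and chaos. In \emph{NIPS}, 2017.
\bibitem{takano} K.~Takano, H.~Hino, S.~Akaho and N.~Murata. Nonparametric
e-mixture estimation. \emph{Neural Comput.}, 28, 2016.
\bibitem{ws} W.~H.~Wong and X.~Shen. Probability inequalities for likelihood
ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.}, 23, 1995.
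\bibitem{zhang} J.~Zhang, T.~He, S.~Sra and A.~Jadbabaie. Why gradient clipping
accelerates training: a theoretical justification for adaptivity. In
\emph{ICLR}, 2020.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{th:global}}\label{app:global}

\subsection{Component-wise bound}

Separating the coordinates by Jensen's inequality is the idea behind iterative
scaling \cite{dr,ddl}. Here the coefficients of the separation depend on the
step and on the functions $\zeta_k$.

\begin{lemma}\label{lem:scalar}
Let $a>0$, $u,y\in\mathbb R$ and $\pi=2|u|+(2+y^-)/a$. Then
\begin{align}
 \pi\,\ell(uy/\pi)&\le\ell(y)\,\frac{\ell(a|u|)}{a},\label{eq:any}\\
 \pi\,\ell(uy/\pi)&\le\ell(y)\,\frac{au^2}{1+au}\qquad\text{if }u\ge0.
 \label{eq:pos}
\end{align}
\end{lemma}

\begin{proof}
The power series of $\ell$ shows that
\begin{equation}\label{eq:scale}
 \ell(\theta z)\le\theta^2\ell(z)\qquad(|\theta|\le1,\ z\ge0).
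\end{equation}
If $y\ge0$, this gives
$\pi\ell(uy/\pi)\le\ell(y)u^2/\pi=\ell(y)au^2/(2+2a|u|)$, which implies both
claims.

Now let $y=-z<0$. Since $z\le a\pi$, (\ref{eq:scale}) gives
\[
 \pi\ell(uy/\pi)\le\frac{z^2}{a^2\pi}\,\ell(a|u|)
 \le\frac{z^2}{2+z}\cdot\frac{\ell(a|u|)}a .
\]
For $u\ge0$, the second inequality of (\ref{eq:ell}) gives
\[
 \pi\ell(uy/\pi)\le\frac{u^2z^2}{\pi+uz}
 =\frac{z^2}{2+z}\cdot\frac{au^2}{1+au}.
\]
In both cases we conclude by $z^2/(2+z)\le\ell(y)$.
\end{proof}

Put $u_k=(f(\gamma_k)-1)/\bar f$, which has the sign of $\gamma_k$, and let
$S=\sum_kw_ku_kY_k$. Since $w_k'=w_k(u_k+1/\bar f)$, we have
$\sum_kw_k'\gamma_k=\sum_kw_ku_k\gamma_k$ and $\qc_{w'}\propto\qc\,e^S$. Hence
\[
 D(\qc,\qc_{w'})=\log\E e^S-\E S\le\E\,\ell(S).
\]
Suppose that a constant $A>0$ satisfies
\begin{equation}\label{eq:A}
 2\sum_kw_k|u_k|+\frac{B_*}{A}\le1,
\end{equation}
and let $\pi_k=2|u_k|+(2+Y_k^-)/(A\zeta_k)$. By (\ref{eq:budget}),
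$\sum_kw_k\pi_k\le1$ at every point. As $\ell$ is convex with $\ell(0)=0$,
Jensen's inequality and (\ref{eq:three}) give
\begin{equation}\label{eq:split}
 F(w')-F(w)\le\sum_kw_k(I_k-u_k\gamma_k),\qquad
 I_k=\E[\pi_k\,\ell(u_kY_k/\pi_k)].
\end{equation}
We estimate $I_k$ by Lemma~\ref{lem:scalar} with $a=A\zeta_k$, and we write
$x=A|u_k|$.

\subsection{Decrease of the divergence}

\paragraph{Case (a).}
Since $\bar f\ge1-\lambda\Delta$, we have
$|u_k|\le|\gamma_k|/(\Delta(B+8))$, and so $\sum_kw_k|u_k|\le2/(B+8)$. Let
$\kappa=B_*/(B+4)<1$ and $A=\kappa(B+8)$. Then (\ref{eq:A}) holds and
$\Delta x\le\kappa|\gamma_k|$.

If $\gamma_k\le0$, then $x\le1$. By (\ref{eq:any}), (\ref{eq:scale}) and
(\ref{eq:moments}),
\[
 I_k\le\tfrac34Au_k^2\Delta\le\tfrac34u_k\gamma_k .
\]
If $\gamma_k>0$, we use (\ref{eq:pos}) and the tangent at $\zeta=1$ of a
concave function,
\[
 \frac{x\zeta}{1+x\zeta}\le\frac{x^2+x\zeta}{(1+x)^2}.
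\]
Both $\E\,\ell(Y_k)$ and $\E[\ell(Y_k)\zeta_k]$ are at most $\Delta+\gamma_k$.
Thus $I_k\le u_k(\Delta+\gamma_k)x/(1+x)$, and
\[
 I_k-u_k\gamma_k\le-\frac{u_k(\gamma_k-\Delta x)}{1+x}
 \le-\frac{1-\kappa}{1+\Gu/\Delta}\,u_k\gamma_k .
\]

\paragraph{Case (b).}
Let $N=B+9$ and $A=N-4$. From $\bar f\ge1-N^{-2}$ we get
\[
 |u_k|\le\frac1{N^2-1},\qquad |u_k|\le\frac{2|\gamma_k|}{\Delta(N-1)} .
\]
The first bound implies (\ref{eq:A}) and $x\le1/N$. The power series gives
$\ell(x\zeta)\le x^2(\zeta^2/2+x\,\ell(\zeta))$. Hence (\ref{eq:any}) and
(\ref{eq:moments}) yield
\[
 I_k\le\Bigl(\frac12+\frac1N\Bigr)Au_k^2(\Delta+\gamma_k^+)
 \le\Bigl(\frac12+\frac1N\Bigr)\frac{2A+1}{N-1}\,u_k\gamma_k
 =\frac{(N+2)(N-7/2)}{N(N-1)}\,u_k\gamma_k .
\]
The last fraction is less than $1$.

\subsection{Convergence to the projection}

The normalizer $\bar f$ is bounded above. In both cases, (\ref{eq:split})
therefore gives a constant $c>0$, independent of $w$, with
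\[
 F(w')\le F(w)-c\sum_kw_k\gamma_k(f(\gamma_k)-1).
\]
Every term of the sum is nonnegative. Let $\Omega$ be the set of limit points
of an orbit with positive initial weights. Then $F$ is constant on $\Omega$,
and $w_k\gamma_k(w)=0$ for all $w\in\Omega$ and all $k$. So $\Omega$ consists of
fixed points of the continuous map (\ref{eq:update}). By compactness,
$w^{(t+1)}-w^{(t)}\to0$, and hence $\Omega$ is connected.

If $v,w\in\Omega$ have the same support, (\ref{eq:three}) gives
$D(\qc_w,\qc_v)=0$, so they have the same defects. The continuous vector
$\gamma$ thus takes finitely many values on $\Omega$, and it must be a constant
$\bar\gamma$ there. Along the orbit, $\gamma\to\bar\gamma$ and $\bar f\to1$. If
some $\bar\gamma_k$ were positive, $w_k^{(t+1)}/w_k^{(t)}$ would tend to
$f(\bar\gamma_k)>1$, contradicting $0<w_k^{(t)}\le1$. Hence all
$\bar\gamma_k\le0$, and every point of $\Omega$ minimizes $F$ by
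(\ref{eq:three}).\qed

\section{Proof of Theorem \ref{th:cycle}}\label{app:cycle}

We first construct the orbit, and then distributions that produce it.

\subsection{Construction of the weights}

Let $M=B^9\Gamma/\Delta$. Since $B\ge32$ and $\Delta\le\Gamma\le\Delta e^B$, we
have $B^9\le M\le e^{2B}$. Choose $g_0\in(0,\Gamma]$ with $f(g_0)=M$, and let
$n=\lfloor\log M/(3\log B)\rfloor$. Then
\[
 3\le n\le B,\qquad B^3\le M^{1/n}\le B^4 .
\]
For $(g_1,\ldots,g_{n-1})\in[-\Delta,0]^{n-1}$ and $0\le j<n$, define
\[
 Z=\prod_{i=0}^{n-1}f(g_i)^{1/n},\qquad x_0=\frac1B,\qquad
 x_{j+1}=\frac{x_jf(g_j)}Z,\qquad
 W=\sum_{i=0}^{n-1}x_i,\qquad v_j=\frac{x_j}W .
\]
We have $x_n=x_0$, so indices can be read modulo $n$. For $1\le j<n$ we have
$1/2\le f(g_j)\le1$. Hence $B^3/2\le Z\le B^4$ and
\[
 \frac M{BZ}=x_1>\cdots>x_{n-1}\ge\frac ZB\ge\frac{B^2}2 .
\]
From $x_1\le W\le nx_1$ it follows that
\begin{equation}\label{eq:W}
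 \frac M{B^5}\le W\le\frac{2M}{B^3},\qquad
 e^{-2B}\le v_0\le\frac{\Delta}{B^5\Gamma}\le B^{-5}.
\end{equation}
Put $r_j=e^{x_0-x_j}$ and $\bar r=\sum_jv_jr_j$. Then $r_0=1$, and
$r_j\le e^{1-B^2/2}\le v_0$ for $1\le j<n$. So $v_0\le\bar r\le2v_0$, and the
numbers
\[
 \tilde g_j=g_0\,\frac{r_j-\bar r}{1-\bar r}
\]
satisfy $\tilde g_0=g_0$ and $-\Delta\le-4\Gamma v_0\le\tilde g_j\le0$ for
$1\le j<n$. We have defined a continuous map of $[-\Delta,0]^{n-1}$ into
itself. By Brouwer's theorem we may assume from now on that $\tilde g_j=g_j$
for all $j$.

\subsection{Construction of the distributions}

Define
\[
 \mu=\frac{g_0}{W(1-\bar r)},\qquad
 \delta=\frac{\mu e^{x_0}}{1-\mu\sum_jr_j}.
\]
By (\ref{eq:W}) and $\Delta\le B$, we have $\mu\le2\Delta/B^4\le2/B^3$ and
$\sum_jr_j\le2$. Thus $0<\delta\le2\mu$, and
\begin{equation}\label{eq:delta}
 n\delta\le\frac{\Delta}{B^2},\qquad
 \delta W\le\frac{\Gamma e^{1/B}}{(1-2B^{-5})(1-4B^{-3})}\le\Gamma e^{2/B}.
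\end{equation}
Choose $h>0$ with $\log\cosh h=\Delta-\Delta/B^2$, which is at least
$\Delta-1/B$.

The sample space consists of two points $+$ and $-$ and of the residues $j$
modulo $n$. For each residue $k$ and each sign $\sigma=\pm1$, define a
component by
\[
 p_{k,\sigma}(\pm)=\frac{e^{\pm\sigma h}}{2N_0},\qquad
 p_{k,\sigma}(j)=\frac{\delta\,e^{-W\mathbf 1[j=k]}}{N_0},\qquad
 N_0=\cosh h+\delta(n-1+e^{-W}).
\]
For a probability vector $u$ on the residues, the weights
$w_{k,\sigma}=u_k/2$ give
\begin{equation}\label{eq:mix}
 \qc(\pm)\propto\frac12,\qquad \qc(j)\propto\delta e^{-Wu_j},\qquad
 e^{-C}=\frac{1+\delta\sum_je^{-Wu_j}}{N_0}.
\end{equation}
The two signs cancel in the geometric mean, which magnifies the outcomes $j$ by
a factor of about $e^\Delta$. This is how a defect can exceed $R$.

Let $q$ be the e-mixture with uniform weights. By symmetry all
$D(q,p_{k,\sigma})$ are equal, and their average is the value of $C$ at the
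uniform weights. By (\ref{eq:mix}) and (\ref{eq:delta}),
\[
 D(q,p_{k,\sigma})\le\log N_0\le\log\cosh h+n\delta\le\Delta .
\]
The concavity of $\tanh$ on $[0,h]$ gives $h\tanh h\le2\log\cosh h$, and so
\[
 D(p_{l,\sigma'},p_{k,\sigma})\le\frac{2h\sinh h+\delta W}{\cosh h}
 \le4\Delta+\Gamma e^{3/B-\Delta}\le R .
\]
Hence the problem belongs to $\PP$, and $K=2n\le2B$.

Start the algorithm at $w_{k,\sigma}=v_k/2$. By (\ref{eq:mix}) and the choice
of $\delta$, we have $\qc(j)=\mu r_j$. Since $\qc(+)=\qc(-)$, the divergence
$D(\qc,p_{k,\sigma})$ equals $W\qc(k)$ plus a term independent of $k$ and
$\sigma$. The defects have weighted mean zero, so
\[
 \gamma_{k,\sigma}=W\mu(r_k-\bar r)=g_k .
\]
Because $v_kf(g_k)=Zv_{k+1}$, one update replaces $(v_k)$ by $(v_{k+1})$. The
problem is invariant under cyclic shifts, so the orbit has period $n$. At each
point of the orbit $\qc(j)$ depends on $j$, whereas $q(j)$ does not. Therefore
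$F>0=\min F$ along the orbit.\qed

\end{document}
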